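# Sharp Approximation Rates for Deep Calibration of the Rough Bergomi Model with a General Forward Variance Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a ReLU network must be to price European puts in the rough Bergomi model when the whole forward variance curve is one of its inputs. Uniformly over all curves with values in a fixed band, the smallest averaging neural operator with error $\varepsilon$ has size $\varepsilon^{-\mathfrak q+o(1)}$. The exponent is $\mathfrak q=2/(2H+1)$ if spot and variance are correlated and $\mathfrak q=1/(2H+1)$ if they are not, where $H$ is the smallest admissible Hurst index. Thus leverage doubles the exponent, which stays below $2$ however rough the volatility is. The lower bound holds for every method that sees the curve through finitely many adaptively chosen integrals, including Fourier neural operators of any depth. For curves with $d$ constant pieces, a feedforward network of size $O(d\varepsilon^{-\delta})$ suffices for every $\delta>0$. The model is not truncated.

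***Keywords:*** rough volatility, calibration, forward variance curve, deep neural network, neural operator, expression rate, lower bound

***MSC2020 classification:*** 41A46, 60H07, 68T07, 91G60

## 1 Introduction

This paper finds the exact exponent at which neural networks approximate rough Bergomi prices as a function of the forward variance curve. Its starting point is the work of Biagini, Gonon and Walter [9], who related accuracy to network size for this model with a flat curve.

Calibrating the rough Bergomi model [4] by simulation is slow. The two-step approach to deep calibration [6, 13] therefore learns the map from parameters to prices once, and then fits the learned map to quotes. Three of the parameters are numbers: the volatility of variance $\eta$, the correlation $\rho$ and the Hurst index $H$. The fourth is a function, the forward variance curve $\xi$. Implementations replace it by a step function whose levels range over a box [13], by a parametric family [2], or by another network [20]. The analysis in [9] keeps a single level. For a truncated model and $H\ge\underline H$, it reaches root mean square error $\varepsilon$ with a size polynomial in $\varepsilon^{-1}$, of degree at least $12+8/\underline H$. We ask what happens when the number of levels is unrestricted. How much of the curve does a network have to see, and how large must it be?

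To make this precise, let $U(\xi,y)$ be the put price, where $y=(x,K,\eta,\rho,H)$ also contains the spot and the strike. The curve may be any Borel function with values in $[\underline\nu,\overline\nu]$. Following the averaging architecture of [14], we approximate $U$ by

$$\mathcal N(\xi,y)=\Phi^{\rm dec}\Big(\int_0^T\Phi^{\rm enc}(t,\xi(t))\,dt,\ y\Big),\tag{1.1}$$

where $\Phi^{\rm enc}$ and $\Phi^{\rm dec}$ are deep ReLU networks (DNNs). The size of $\mathcal N$ is the sum of their sizes. Let $\mathfrak S(\varepsilon)$ be the least size that gives uniform error $\varepsilon$. We prove that for every $\delta>0$ and all small $\varepsilon$,

$$\mathfrak c\,\varepsilon^{-\mathfrak q}\le\mathfrak S(\varepsilon)\le C_\delta\,\varepsilon^{-\mathfrak q-\delta},\qquad
\mathfrak q=\begin{cases}2/(2\underline H+1)&\text{if some }\rho\ne0\text{ is admitted},\\ 1/(2\underline H+1)&\text{if }\rho=0.\end{cases}\tag{1.2}$$

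The number of integrals of the curve that any method needs is of exact order $\varepsilon^{-\mathfrak q}$. If $\rho\neq0$, no finite number of linear functionals of $\xi$, such as variance swap quotes or point values, gives a small worst-case error. For step curves with $d$ levels, an ordinary DNN of size $C_\delta d\varepsilon^{-\delta}$ suffices, and the factor $d$ is necessary.

The exponents can be guessed from the small-$\eta$ expansion of Bergomi and Guyon [8]. Its first term contains $\rho\iint_{s<t}\sqrt{\xi(s)}\,\xi(t)(t-s)^{H-1/2}ds\,dt$. This is bilinear in the pair $(\sqrt\xi,\xi)$, with a kernel that gains $H+\frac12$ derivatives. For $\rho=0$ it vanishes, and the next kernel gains $2H+1$ derivatives. We show that these orders govern the exact price at every $\eta>0$. We then show that a network can process $n$ local averages of the curve at a cost almost linear in $n$.

Several tools come from earlier work. We use Lewis' pricing formula [16] and the DNN constructions of Yarotsky [22]. Malliavin duality is used as in the study of weak errors for rough volatility [5, 11], where the order $H+\frac12$ also occurs. That the past of a fractional process can be compressed on a geometric scale underlies Markovian approximations such as [3]. Our summation of Hermite coefficients follows [1], and the matrix products of Section 3 are tensor trains [18]. The lower bound combines the adversary argument of information-based complexity [21] with the purification theorem of [10].

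The closest result we know is the one in [9], which allows more general payoffs and $\rho=-1$, but has a flat curve and no lower bound. Expression rates for option prices in Lévy models are proved in [12], and upper bounds for the operator from payoffs to prices in [7]. The lower bounds of [15] concern the worst operator in a smoothness class, whereas (1.2) concerns one given operator. Our rates are worst-case rates over the band. We do not treat curves with prescribed smoothness, or the training of the networks.

Section 2 introduces the model and shows that the curve can be replaced by local averages. Section 3 constructs the networks, and Section 4 proves the lower bound. The facts about DNNs that we use are collected in the Appendix.

## 2 The Rough Bergomi Model with a General Forward Variance Curve

Let $B,B^\perp$ be independent Brownian motions on $[0,T]$ under a pricing measure, and let $(\mathcal F_t)$ be the augmented filtration of $B$ alone. Fix $0<\underline\nu<\overline\nu$ and let $\Xi$ be the set of Borel functions $\xi:[0,T]\to[\underline\nu,\overline\nu]$. For $\xi\in\Xi$ and $\theta=(\eta,\rho,H)$, the asset starts at $X_0=x$ and satisfies

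$$dX_t=\sqrt{\xi(t)}\,\sigma_tX_t\big(\rho\,dB_t+\sqrt{1-\rho^2}\,dB_t^\perp\big),\qquad \sigma_t=\exp\Big(\int_0^tk(t-r)\,dB_r-\tfrac14\eta^2t^{2H}\Big),$$

where $k(t)=\eta\sqrt{H/2}\;t^{H-1/2}\mathbf 1_{\{t>0\}}$. For $y=(x,K,\theta)$ we set $U(\xi,y)=\mathbb E[(K-X_T)^+]$.

**Assumption 2.1.** The parameter $\theta$ lies in a compact box $\Theta\subset(0,\infty)\times(-1,1)\times(0,\frac12)$ with smallest Hurst index $\underline H$. The pair $(x,K)$ lies in a compact box in $(0,\infty)^2$. Every side except the interval of strikes may be a single point. We write $\mathcal Y$ for the resulting set of $y$.

Throughout we put

$$\gamma=H+\tfrac12\in(\tfrac12,1),\qquad \lambda=\lambda(\theta)=\begin{cases}\gamma,&\rho\ne0,\\2\gamma,&\rho=0,\end{cases}\qquad \mathfrak q=1/\min_\Theta\lambda .$$

We fix a compact box $\Theta'\subset(0,\infty)\times(-1,1)\times(0,\frac12)$ whose interior contains $\Theta$. In Sections 2 and 3, constants $C$ are uniform in $\theta\in\Theta'$. They depend only on $T,\underline\nu,\overline\nu,\mathcal Y,\Theta'$, on the orders of the moments involved, and on their subscripts. We write $\|\cdot\|_p$ for norms on the probability space and $\|\cdot\|_{L^p}$ for norms on $[0,T]$. Note that $\sup_t\mathbb E[\sigma_t^p]\le C$ for every real $p$.

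### 2.1 Fourier representation of the price

We treat $\sqrt\xi$ and $\xi$ as separate coefficients $a$ and $b$. With $\rho_*=\max_{\Theta'}|\rho|\in(0,1)$, define the compact convex sets

$$\mathcal C_0=\{(a,b):\underline\nu/2\le b\le3\overline\nu^2/\underline\nu,\ a^2\le b\},\qquad
\mathcal C=\{(a,b):\underline\nu/4\le b\le4\overline\nu^2/\underline\nu,\ \rho_*a^2\le b\}.$$

The first lies in the interior of the second. For a small $\delta_0\in(0,1)$, let $\mathcal O\subset\mathbb C^2$ be the open $\delta_0$-neighbourhood of $\mathcal C$, and let $\mathcal D=\{z\in\mathbb C:|\Re z-\frac12|<\delta_0|z|\}$. On $\mathcal D$ we have $|z|\ge\frac14$.

A *profile* is a Borel function $c=(a,b):[0,T]\to\mathcal O$. For a profile and $z\in\mathcal D$, set

$$\alpha=z\rho a,\qquad\beta=\tfrac12(z^2-z)b-\tfrac12\alpha^2,\qquad Z_{s,t}=\exp\Big(\int_s^t\alpha\sigma\,dB+\int_s^t\beta\sigma^2\,dr\Big).$$

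We write $Z=Z_{0,T}$ and $\widehat U(c,\theta,z)=\mathbb E[Z]$. The notation $F\lesssim G$ means that $F\le C_m|z|^{-m}G$ for every $m\in\mathbb N$, uniformly in $c$ and $z$. In particular, it absorbs powers of $|z|$.

**Lemma 2.1.** If $\delta_0$ is small enough, there is $\kappa>0$ with the following property. Let $\tilde\sigma$ be positive, continuous and adapted on $[s,t]$, and let $\vartheta:[s,t]\to[-\delta_0,\delta_0]$ be Borel. Let $\tilde Z$ be $Z_{s,t}$ with $\sigma$ replaced by $e^{i\vartheta}\tilde\sigma$. Then

$$\mathbb E\Big[|\tilde Z|^2\exp\Big(2\kappa|z|^2\int_s^t\tilde\sigma^2dr\Big)\,\Big|\,\mathcal F_s\Big]\le1.\tag{2.1}$$

Moreover, $\|Z\|_q\lesssim1$ for $1\le q<2$.

*Proof.* If $\Re z=\frac12$, $(a,b)\in\mathcal C$ and $\vartheta=0$, then $z^2-z=-|z|^2$ and

$$\big(\Re(\alpha e^{i\vartheta})\big)^2+\Re(\beta e^{2i\vartheta})=-\tfrac12|z|^2(b-\rho^2a^2)\le-\tfrac18(1-\rho_*)\underline\nu\,|z|^2 .$$

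Passing to $z\in\mathcal D$, $(a,b)\in\mathcal O$ and $|\vartheta|\le\delta_0$ changes the outer terms by at most $C\delta_0|z|^2$. So for small $\delta_0$ the left side is at most $-\kappa|z|^2$. The variable in (2.1) is then dominated by the stochastic exponential of $2\int_s^\cdot\Re(\alpha e^{i\vartheta})\tilde\sigma\,dB$, which is a supermartingale.

For the last claim let $V=\int_0^T\sigma^2dr$ and $\frac1q=\frac12+\frac1p$. By (2.1) and Hölder's inequality,

$$\|Z\|_q\le\|e^{-\kappa|z|^2V}\|_p\le C_m|z|^{-2m}\|V^{-m}\|_p.$$

The last norm is bounded because $V^{-1}\le T^{-2}\int_0^T\sigma^{-2}dr$. ∎

**Remark 2.1.** Suppose that $S_v$ depends smoothly, or holomorphically, on a finite-dimensional parameter $v$ in every $L^p$ with $p<\infty$, and that $\|e^{S_v}\|_2\le1$. Then $e^{S_v}$ has the same regularity in every $L^q$ with $q<2$, and the chain rule holds. This follows by induction from Hölder's inequality and the bound $|e^{w'}-e^w-e^w(w'-w)|\le|w'-w|^2(|e^w|+|e^{w'}|)$. It justifies all derivatives of $Z$ in parameters below.

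For a profile with values in $\mathcal C$, put

$$L=\rho\int_0^Ta\sigma\,dB+\int_0^T\sqrt{b-\rho^2a^2}\,\sigma\,dB^\perp-\frac12\int_0^Tb\sigma^2dt.$$

Given $\mathcal F_T$, this is a non-degenerate Gaussian variable, and $Z=\mathbb E[e^{zL}|\mathcal F_T]$ for $\Re z=\frac12$. For $c=(\sqrt\xi,\xi)$ we have $L=\log(X_T/x)$. For an arbitrary profile we define

$$U(c,y)=K+\mathcal I\Big[\frac{\widehat U(c,\theta,z)}{z^2-z}\Big],\qquad \mathcal I[F]=\frac K{2\pi}\int_{\mathbb R}\Big(\frac xK\Big)^zF(z)\,du,\quad z=\tfrac12+iu.\tag{2.2}$$

Since $\min(w,1)=\frac1{2\pi}\int_{\mathbb R}w^z(z-z^2)^{-1}du$ for $w>0$, Fubini's theorem gives $U((\sqrt\xi,\xi),y)=U(\xi,y)$. This is Lewis' formula. Note that $U(c,y)$ is real for real profiles.

### 2.2 Sensitivity with respect to the curve

Write $k_t=k(t-\cdot)$ and $k^t=k(\cdot-t)$. These functions are supported in $[0,t]$ and $[t,T]$, respectively. Since $k$ decreases on $(0,\infty)$,

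$$\|k_t-k_s\|_{L^1}+\|k^t-k^s\|_{L^1}\le C|t-s|^\gamma,\qquad\|k^tk^s\|_{L^1}\le C,\qquad\|k^tk^s\|_{L^2}\le C|t-s|^{\gamma-1}.\tag{2.3}$$

For $g\in L^2$ and $j\in\{1,2,4\}$, set

$$J_j(g)=\int_0^Tg\,(\alpha\sigma\,dB+j\beta\sigma^2dr),\qquad\Gamma_t=J_2(k^t).$$

The Burkholder–Davis–Gundy inequality gives $\|J_j(g)\|_p\le C|z|^2\|g\|_{L^2}$.

Let $D$ be the Malliavin derivative with respect to $B$; see [17, Chapter 1]. The variables $\sigma_t$ and $J_j(g)$ belong to $\mathbb D^\infty$. Cutting off the exponential smoothly and using $Z\in L^2$ shows that $Z=e^{J_1(1)}\in\mathbb D^{1,q}$ for $q<2$. We have

$$D_r\sigma_t=k(t-r)\sigma_t,\qquad D_rZ=Z(\alpha(r)\sigma_r+\Gamma_r),\qquad D_r\Gamma_t=k(r-t)\alpha(r)\sigma_r+J_4(k^tk^r).\tag{2.4}$$

In particular $\sup_r\|D_rZ\|_q\lesssim1$ for $q<2$.

For real $\varphi\in L^2$ let $\mathcal W(\varphi)=\exp(\int\varphi\,dB-\frac12\|\varphi\|_{L^2}^2)$. Then

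$$\sigma_t^2=\mathcal W(2k_t),\qquad \sigma_t=\chi_0(t)\mathcal W(k_t),\qquad \chi_0(t)=e^{-\eta^2t^{2H}/8}.$$

All arguments of $\mathcal W$ below have norm at most $4\|k\|_{L^2}$, so the moments of these exponentials are bounded.

**Lemma 2.2.**

(i) If $F\in\mathbb D^{1,q}$ for some $q>1$ and $\varphi_v=\varphi_0+v(\varphi_1-\varphi_0)$, then

$$\frac d{dv}\mathbb E[F\mathcal W(\varphi_v)]=\int_0^T(\varphi_1-\varphi_0)(r)\,\mathbb E[D_rF\,\mathcal W(\varphi_v)]\,dr.$$

(ii) If $g\in L^2$ and $g\varphi=0$ a.e., then $|\mathbb E[Z\mathcal W(\varphi)J_j(g)]|\lesssim\|g\|_{L^1}$.

(iii) For $F=1$ or $F=\sigma_t^2$, the derivative of $\mathbb E[FZ]$ along a segment of profiles with direction $(\dot a,\dot b)$ is

$$z\rho\int_0^T\dot a(s)\,\mathbb E[Z\sigma_s(D_sF+F\Gamma_s)]\,ds+\frac{z^2-z}2\int_0^T\dot b(s)\,\mathbb E[FZ\sigma_s^2]\,ds.$$

*Proof.* All three parts use the duality between $D$ and the Skorokhod integral. For (i), $\partial_v\mathcal W(\varphi_v)$ is the Skorokhod integral of $\mathcal W(\varphi_v)(\varphi_1-\varphi_0)$.

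For (ii), we have $D_s\mathcal W(\varphi)=0$ wherever $g(s)\ne0$. So the expectation equals

$$\int_0^T g(s)\,\mathbb E\big[\mathcal W(\varphi)\big(\alpha(s)\sigma_sD_sZ+j\beta(s)\sigma_s^2Z\big)\big]ds.$$

For (iii), put $\dot\alpha=z\rho\dot a$. The derivative of $J_1(1)$ is

$$\int\dot\alpha\sigma\,dB-\int\alpha\dot\alpha\sigma^2ds+\tfrac12(z^2-z)\int\dot b\sigma^2ds.$$

Apply duality to the first term. The part $Z\alpha(s)\sigma_s$ of $D_sZ$ cancels the second term. ∎

For a function $F$ on a compact interval $I$, let $\operatorname{osc}_IF=\sup_{s,t\in I}|F(t)-F(s)|$. Let $\operatorname{dev}_IF$ be the uniform distance from $F$ to its linear interpolant at the endpoints of $I$. This is a seminorm, and it is at most twice the distance from $F$ to any affine function. Expanding a product around an endpoint gives

$$\operatorname{dev}_I(FG)\le\|F\|_\infty\operatorname{dev}_IG+\|G\|_\infty\operatorname{dev}_IF+2\operatorname{osc}_IF\operatorname{osc}_IG.\tag{2.5}$$

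**Lemma 2.3.** Let $G(t)=\mathbb E[Z\sigma_t\Gamma_t]$ and $G^\varphi(t)=\mathbb E[Z\mathcal W(\varphi+2k_t)]$, where $\|\varphi\|_{L^2}\le2\|k\|_{L^2}$. Then $|G|+|G^\varphi|\lesssim1$. For every interval $I=[t_0,t_0+h]\subset[0,T]$,

$$\operatorname{osc}_IG^\varphi\lesssim h^\gamma,\qquad\operatorname{osc}_IG\lesssim h^\gamma+\operatorname{osc}_I\chi_0.$$

If $\rho=0$ and $t_0>0$, then also $\operatorname{dev}_IG^\varphi\lesssim h^{2\gamma}+h^2t_0^{\gamma-2}$.

*Proof.* The uniform bounds follow from Lemma 2.1. The bound on $\operatorname{osc}_IG^\varphi$ follows from Lemma 2.2(i) and (2.3). For $s<t$, the increment of $G/\chi_0$ is

$$\mathbb E\big[Z\Gamma_t(\mathcal W(k_t)-\mathcal W(k_s))\big]+\mathbb E\big[Z\mathcal W(k_s)J_2(k^t-k^s)\big].$$

The second term is $\lesssim(t-s)^\gamma$ in modulus by Lemma 2.2(ii). For the first, use Lemma 2.2(i) with $\varphi_0=k_s$ and $\varphi_1=k_t$. Only $r<t$ contributes, and there

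$$D_r(Z\Gamma_t)=\Gamma_tD_rZ+ZJ_4(k^tk^r).$$

The function $\varphi_v$ is supported in $[0,t]$, while $k^tk^r$ is supported in $[t,T]$. So Lemma 2.2(ii) and (2.3) give $|\mathbb E[D_r(Z\Gamma_t)\mathcal W(\varphi_v)]|\lesssim1$. Hence the first term is also $\lesssim(t-s)^\gamma$, which proves the bound on $\operatorname{osc}_IG$.

Now let $\rho=0$. Then $\alpha=0$, so $\|J_j(g)\|_p\le C|z|^2\|g\|_{L^1}$. By (2.3) and (2.4), $\sup_{r,r'}\|D_{r'}D_rZ\|_q\lesssim1$. We apply Lemma 2.2(i) twice and use Taylor's formula in $v$. For $t\in I$ this gives

$$\Big|G^\varphi(t)-G^\varphi(t_0)-2\int_0^T(k_t-k_{t_0})w\,dr\Big|\lesssim h^{2\gamma},\qquad w(r)=\mathbb E[Z\Gamma_r\mathcal W(\varphi+2k_{t_0})].$$

Here $|w|\lesssim1$ and $|w(r)-w(r')|\lesssim|r-r'|^\gamma$.

Let $\tilde w=w-w(0)$, extended by zero to negative times. Then $\int k_tw\,dr$ is the sum of $(k*\tilde w)(t)$ and a constant multiple of $w(0)t^\gamma$. The second summand has deviation $\lesssim h^2t_0^{\gamma-2}$. For the first we use the Hardy–Littlewood estimate [19, §3.1]. Explicitly, mollification and integration by parts give

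$$(k*\tilde w)'(t)=\int_0^\infty k'(r)\big(\tilde w(t-r)-\tilde w(t)\big)dr.$$

The oscillation of this derivative on $I$ is $\lesssim\int_0^\infty r^{\gamma-2}\min(r,h)^\gamma dr\le Ch^{2\gamma-1}$. Hence $\operatorname{dev}_I(k*\tilde w)\lesssim h^{2\gamma}$. ∎

### 2.3 Piecewise constant approximation of the curve

**Proposition 2.1.** Let $c=(a,b)$ and $c'=(a',b')$ be profiles, and let $y\in\mathcal Y$. Let $(I_i)$ be a finite partition of $[0,T]$ into intervals of length at most $h$.

(i) We have $|U(c,y)-U(c',y)|\le C\|c-c'\|_{L^1}$.

(ii) If $\int_{I_i}(c-c')dt=0$ for all $i$, then $|U(c,y)-U(c',y)|\le Ch^\gamma$.

(iii) If $\rho=0$ and $\int_{I_i}(b-b')dt=\int_{I_i}t(b-b')dt=0$ for all $i$, then $|U(c,y)-U(c',y)|\le Ch^{2\gamma}$.

*Proof.* We may assume $h\le T$. Since $\mathcal O$ is convex, Lemma 2.2(iii) gives

$$U(c',y)-U(c,y)=\int_0^1\mathcal I\Big[\frac\rho{z-1}\int_0^T(a'-a)G\,dt+\frac12\int_0^T(b'-b)G^0dt\Big]dv,$$

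where $G$ and $G^0$ belong to the profile $c+v(c'-c)$. This proves (i).

In case (ii) we may subtract constants from $G$ and $G^0$ on each $I_i$. Since $\chi_0$ is monotone and bounded, Lemma 2.3 gives

$$\sum_i|I_i|\big(\operatorname{osc}_{I_i}G+\operatorname{osc}_{I_i}G^0\big)\lesssim h^\gamma+h.$$

In case (iii) we may subtract affine functions. The intervals that meet $[0,h]$ have total length at most $2h$, so they contribute $\lesssim h^{1+\gamma}$ by the oscillation bound. The others contribute $\lesssim h^{2\gamma}+h^2\int_h^\infty t^{\gamma-2}dt$. Both amounts are $\lesssim h^{2\gamma}$. ∎

**Corollary 2.1.** Divide $[0,T]$ into $n$ equal intervals $I_i$. To every $\xi\in\Xi$ we can assign step profiles $c^\xi$ and $\tilde c^\xi$ with values in $\mathcal C_0$, on fixed partitions with $n$ and $3n$ cells, such that

$$|U(\xi,y)-U(c^\xi,y)|\le Cn^{-\gamma},\qquad\text{and}\qquad|U(\xi,y)-U(\tilde c^\xi,y)|\le Cn^{-2\gamma}\ \text{ if }\rho=0.$$

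On $I_i$, the values of $c^\xi$ are affine in $(\int_{I_i}\sqrt\xi,\int_{I_i}\xi)$, and those of $\tilde c^\xi$ are affine in $(\int_{I_i}\xi,\int_{I_i}t\xi)$. The coefficients are at most $Cn^2$ in modulus.

*Proof.* Let $c^\xi$ be the average of $(\sqrt\xi,\xi)$ on each $I_i$, and apply Proposition 2.1(ii).

For $\tilde c^\xi$, rescale $I_i$ to $[0,1]$ and let $s=\underline\nu/(2\overline\nu)<\frac12$. The numbers

$$p_1=\int_0^1(1-v)\xi\,dv-\underline\nu/4,\qquad p_2=\int_0^1v\xi\,dv-\underline\nu/4$$

lie in $[\underline\nu/4,\overline\nu/2]$. Put $b_1=((1-\frac s2)p_1-\frac s2p_2)/(1-s)$, and define $b_2$ by exchanging $p_1$ and $p_2$. Then $b_1,b_2\in[0,\overline\nu]$, and

$$b=\underline\nu/2+s^{-1}\big(b_1\mathbf 1_{[0,s]}+b_2\mathbf 1_{[1-s,1]}\big)$$

has the same integrals against $1$ and $v$ as $\xi$. Take $\tilde c^\xi=(0,b)$ and apply Proposition 2.1(iii). ∎

## 3 Deep Calibration with the Forward Variance Curve as Input

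It remains to approximate a function of $O(n)$ variables at a cost almost linear in $n$. We do this by writing $\widehat U$ approximately as a product of small matrices, one for each cell.

### 3.1 Finite-dimensional approximation of the system

**Lemma 3.1.** Let $\delta>0$, $\varepsilon\in(0,1)$ and $t\in(0,T)$. There is a subspace $\mathcal V_t\subset L^2(\mathcal F_t)$ of dimension at most $C_\delta\varepsilon^{-\delta}$ whose elements have all moments. For all $c$, $\theta$ and $z$, the variable $\mathbb E[Z_{t,T}|\mathcal F_t]$ has $L^2$-distance at most $\varepsilon$ from $\mathcal V_t$.

*Proof.* For $j=(l,p)$ with $l\ge1$ and $p\ge0$, let $e_j$ be the normalised Legendre polynomial of degree $p$ on $[t-2^{1-l}t,\,t-2^{-l}t]$. These functions form an orthonormal basis of $L^2[0,t]$. Put $\mathsf N_j=\int e_j\,dB$, and $g_j(s)=\langle k_s,e_j\rangle$ for $s\in[t,T]$.

The half-length of the interval is at most one third of the distance from its midpoint to $s$. Subtract from $k_s$ the terms of degree below $p$ in its Taylor series at the midpoint. Since $|\binom{H-1/2}{i}|\le1$ for all $i$, we obtain

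$$\|g_j\|_\infty\le C2^{-lH_0}3^{-p},\qquad H_0=\min_{\Theta'}H.$$

Set $r_j=r\,2^{lH_0/2+p}$. We choose $r>0$, independent of $t$ and $\theta$, so small that $\sum_jr_j\|g_j\|_\infty\le\delta_0$.

The normalised Hermite polynomials $\mathsf H_{\mathbf n}$ in the variables $\mathsf N_j$, with finitely supported $\mathbf n=(n_j)$, form an orthonormal basis of $L^2(\mathcal F_t)$. Fix $\mathbf n$, with support $E$, and put

$$\sigma_s^0=\sigma_s\exp\Big(-\sum_{j\in E}\mathsf N_jg_j(s)\Big),\qquad s\in[t,T].$$

The process $(\sigma^0_s,B_s-B_t)_{s\ge t}$ is independent of $\mathsf N_E=(\mathsf N_j)_{j\in E}$. Therefore $\mathbb E[Z_{t,T}|\mathsf N_E]=F(\mathsf N_E)$, where $F(\zeta)$ is the expectation of $Z_{t,T}$ with $\sigma$ replaced by $\sigma^0\exp(\sum_E\zeta_jg_j)$.

By (2.1) and Remark 2.1, $F$ is holomorphic and bounded by $1$ on the set where $|\Im\zeta_j|<r_j$ for all $j\in E$. Gaussian integration by parts and Cauchy's estimates now give, for any integers $0\le\mu_j\le n_j$,

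$$|\mathbb E[Z_{t,T}\mathsf H_{\mathbf n}]|\le\prod_{j\in E}\sqrt{\frac{(n_j-\mu_j)!}{n_j!}}\;\mu_j!\,r_j^{-\mu_j}.$$

Fix an integer $m\ge\max(4,8/\delta)$ and take $\mu_j=\min(n_j,m)$. Since $r_j\ge r$, the product is at most

$$w_{\mathbf n}=\prod_{j\in E}C_mn_j^{-m/2}r_j^{-1}.$$

These weights do not depend on $t,c,\theta,z$, and

$$S:=\sum_{\mathbf n}w_{\mathbf n}^{4/m}=\prod_j\Big(1+(C_m/r_j)^{4/m}\sum_{i\ge1}i^{-2}\Big)<\infty.$$

Let $\mathcal V_t$ be the span of those $\mathsf H_{\mathbf n}$ with $w_{\mathbf n}\ge\varepsilon^2/S$. Its dimension is at most $S(S/\varepsilon^2)^{4/m}\le C_\delta\varepsilon^{-\delta}$. The squares of the omitted coefficients sum to at most $(\varepsilon^2/S)^{2-4/m}S\le\varepsilon^2$. ∎

**Proposition 3.1.** Fix a partition $0=t_0<\dots<t_n=T$, $\theta\in\Theta'$, $z\in\mathcal D$, $\delta>0$ and $\varepsilon\in(0,1)$. There are holomorphic matrix functions $\mathbf A_i$ on $\mathcal O$, of operator norm at most $1$ and with at most $C_\delta(n/\varepsilon)^\delta$ rows and columns, such that

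$$|\widehat U(c,\theta,z)-\mathbf A_1(c_1)\cdots\mathbf A_n(c_n)|\le\varepsilon$$

whenever the profile $c$ has the constant value $c_i$ on $(t_{i-1},t_i)$ for each $i$.

*Proof.* Define $\mathcal T_iF=\mathbb E[Z_{t_{i-1},t_i}F|\mathcal F_{t_{i-1}}]$. This operator depends on $c$ only through $c_i$. By (2.1) and the conditional Cauchy–Schwarz inequality, it is a contraction of $L^2$. The variables $u_i=\mathbb E[Z_{t_i,T}|\mathcal F_{t_i}]$ satisfy $u_n=1$, $u_{i-1}=\mathcal T_iu_i$ and $u_0=\widehat U$.

Take $\mathcal V_{t_i}$ from Lemma 3.1 with accuracy $\varepsilon/n$, and let $\mathcal V_0=\mathcal V_T=\mathbb C$. Let $\Pi_i$ be the orthogonal projection onto $\mathcal V_{t_i}$. Let $\mathbf A_i$ be the matrix of $\Pi_{i-1}\mathcal T_i:\mathcal V_{t_i}\to\mathcal V_{t_{i-1}}$ in orthonormal bases. It is holomorphic in $c_i$ by Remark 2.1. With $\tilde u_n=1$ and $\tilde u_{i-1}=\Pi_{i-1}\mathcal T_i\tilde u_i$ we have

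$$\|u_{i-1}-\tilde u_{i-1}\|_2\le\varepsilon/n+\|u_i-\tilde u_i\|_2.$$

The claim follows because $\tilde u_0=\mathbf A_1\cdots\mathbf A_n$. ∎

The next lemma separates the curve from the remaining inputs.

**Lemma 3.2.** For $M\in\mathbb N$ there are at most $CM^8$ points $(\theta_j,z_j)\in\Theta'\times\mathcal D$ and smooth functions $w_j$, defined on a fixed box around $\mathcal Y$, with the following property. For all $m\ge0$, all profiles $c$ and all $y\in\mathcal Y$,

$$\|w_j\|_{C^m}\le C_mM^m,\qquad\Big|U(c,y)-K-\sum_j\widehat U(c,\theta_j,z_j)w_j(y)\Big|\le C_mM^{-m}.$$

*Proof.* The map $\theta\mapsto k\in L^2$ is smooth. Hence $\sigma_t$ is smooth in $\theta$ in every $L^p$, uniformly in $t$. For $z=\frac12+iu$, every derivative of $J_1(1)$ in $(\theta,u)$ therefore has $L^p$-norm $O(|z|^2)$.

Let $\chi$ be a smooth function that equals $1$ on $\Theta$ and is supported in the interior of $\Theta'$. By Lemma 2.1 and Remark 2.1, the functions

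$$F_c(\theta,u)=\chi(\theta)\,\widehat U(c,\theta,\tfrac12+iu)$$

form a bounded set in the Schwartz space on $\mathbb R^4$.

Choose a Schwartz function $\omega$ whose Fourier transform equals $1$ on $[-1,1]^4$ and vanishes outside $[-2,2]^4$. The operator

$$F\mapsto\sum_{j\in\mathbb Z^4}F(j/M)\,\omega(M\cdot-j)$$

is bounded in the supremum norm, uniformly in $M$. By Poisson summation it reproduces $e^{i\langle\zeta,\cdot\rangle}$ for $|\zeta|_\infty\le M$. Its error on $F_c$ is thus at most $C\int_{|\zeta|_\infty>M}|\hat F_c|\le C_mM^{-m}$. Dropping the terms with $|j|_\infty>M^2$ costs another $C_mM^{-m}$.

Write $j/M=(\theta_j,u_j)$ and $z_j=\frac12+iu_j$. Keep the remaining indices with $\chi(\theta_j)\neq0$, and set

$$w_j(y)=\chi(\theta_j)\,\mathcal I\Big[\frac{\omega(M(\theta,u)-j)}{z^2-z}\Big].$$

The error bound follows from (2.2). Each derivative of $w_j$ in $\theta$ produces a factor $M$. Each derivative in $x$ or $K$ produces a factor $O(|z|)=O(M+|Mu-j_4|)$. The rapid decay of $\omega$ then gives the bound on $\|w_j\|_{C^m}$. ∎

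### 3.2 DNN approximation of the pricing function

**Proposition 3.2.** Let $\delta>0$ and $\varepsilon\in(0,\frac12)$. For every partition of $[0,T]$ into $n$ intervals there is a DNN $\Phi$ of size at most $C_\delta n(n/\varepsilon)^\delta$ such that

$$|\Phi(c_1,\dots,c_n,y)-U(c,y)|\le\varepsilon$$

for all $y\in\mathcal Y$ and all step profiles with values $c_1,\dots,c_n\in\mathcal C$ on these intervals.

*Proof.* Assume $\delta<1$ and put $P=n/\varepsilon$. Apply Lemma 3.2 with $M=\lceil C_\delta P^\delta\rceil$, so that its error is at most $\varepsilon/3$. At each point $(\theta_j,z_j)$, apply Proposition 3.1 with accuracy $\varepsilon/(CM^8)$. This adds an error of at most $\varepsilon/3$.

Fill up the matrices with zeros to a common size $R\times R$, where $R\le C_\delta P^{9\delta}$. Append identity matrices until the number of factors is a power of two, at most $2n$. The required scalar is then the first entry of the product.

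Put $\varepsilon_1=\varepsilon/(CM^8R^2n^2)$ with $C$ large, so that $\varepsilon_1^{-1}\le C_\delta P^{28}$. We approximate three kinds of operations to accuracy $\varepsilon_1$, treating complex numbers as pairs of real numbers.

* Each matrix entry is holomorphic and bounded by $1$ on $\mathcal O$. After multiplication by a fixed smooth cutoff equal to $1$ on $\mathcal C$, it has $C^m(\mathbb R^2)$-norm at most $C_m$. By (A2) with $m$ large, it needs size $C_\delta P^\delta$.
* Each $w_j$ needs size $C_\delta M^5P^\delta$, again by (A2).
* Each product of two bounded numbers needs size $C_\delta\log^2P$, by (A3).

We multiply the matrices along a balanced binary tree. Let $e_l$ be the largest error in operator norm at level $l$. Then $e_0\le R\varepsilon_1$. All exact partial products are contractions, so

$$e_{l+1}\le2e_l+e_l^2+R^2\varepsilon_1\qquad\text{as long as }e_l\le1.$$

By induction $e_l\le4^lR^2\varepsilon_1\le4n^2R^2\varepsilon_1\le1$. In particular, all computed entries stay bounded by $2$.

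Finally, multiply the results by the approximations of the $w_j$, sum over $j$, take the real part and add $K$. The errors from all approximate operations total at most $\varepsilon/3$. By (A1) the size is at most

$$C_\delta M^8(nR^3+M^5)P^\delta\le C_\delta nP^{36\delta}.$$

Since $\delta$ was arbitrary, this proves the claim. ∎

**Theorem 3.1.** Suppose Assumption 2.1 holds, and let $\delta>0$ and $\varepsilon\in(0,\frac12)$.

(i) There is an operator $\mathcal N$ of the form (1.1) with

$$\operatorname{size}(\mathcal N)\le C_\delta\varepsilon^{-\mathfrak q-\delta},\qquad\sup_{\xi\in\Xi,\,y\in\mathcal Y}|\mathcal N(\xi,y)-U(\xi,y)|\le\varepsilon.$$

(ii) For every partition of $[0,T]$ into $d$ intervals there is a DNN $\Phi$ with

$$\operatorname{size}(\Phi)\le C_\delta\,d\,\varepsilon^{-\delta},\qquad|\Phi(\xi_1,\dots,\xi_d,y)-U(\xi,y)|\le\varepsilon$$

for all $y\in\mathcal Y$ and all step curves $\xi\in\Xi$ with levels $\xi_1,\dots,\xi_d$ on these intervals.

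The constant $C_\delta$ does not depend on $\varepsilon$, on $d$ or on the partition.

*Proof.* (i) Take $n=\lceil C\varepsilon^{-\mathfrak q}\rceil$ in Corollary 2.1. Use $\tilde c^\xi$ if $\rho=0$ throughout $\Theta$, and $c^\xi$ otherwise. The resulting error is at most $\varepsilon/3$.

Let $\varepsilon_1=\varepsilon/(Cn^2)$ with $C$ large. By (A2), each of the non-negative functions $g(t,\nu)\in\{\sqrt\nu,\nu,t\nu\}$ has a DNN approximation $\tilde g$ with error $\varepsilon_1$ and size $C_\delta\varepsilon^{-\delta}$. Let $\chi_i$ be a trapezoidal function with values in $[0,1]$ that vanishes outside $I_i$ and equals $1$ on $I_i$ except on a set of length at most $\varepsilon_1$. Let $\Phi^{\rm enc}$ have the components

$$\big(\tilde g(t,\nu)-C'(1-\chi_i(t))\big)^+,\qquad i=1,\dots,n,$$

where $C'$ bounds the three functions $\tilde g$. Its size is at most $Cn+C_\delta\varepsilon^{-\delta}$. Its integrals differ from $\int_{I_i}g(t,\xi(t))dt$ by $O(\varepsilon_1)$.

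An affine layer of size $O(n)$ now computes the values of the step profile. By the choice of $\varepsilon_1$, the computed values lie in $\mathcal C$, and by Proposition 2.1(i) their errors change the price by at most $\varepsilon/3$. Let $\Phi^{\rm dec}$ be this layer followed by the DNN of Proposition 3.2 with accuracy $\varepsilon/3$. Since $\mathfrak q<2$, the total size is at most $C_\delta\varepsilon^{-\mathfrak q-3\delta}$.

(ii) Approximate each $\sqrt{\xi_l}$ to accuracy $\varepsilon/C$. This needs size $C_\delta d\varepsilon^{-\delta}$, and its effect is controlled by Proposition 2.1(i). If $d\le\varepsilon^{-2}$, apply Proposition 3.2 to the given partition. Otherwise apply it to $c^\xi$ with $n=\lceil C\varepsilon^{-2}\rceil=O(d)$, which is accurate enough because $\gamma>\frac12$. The averages that define $c^\xi$ form a linear layer with at most $2(n+d)$ non-zero weights. In both cases the size is at most $C_\delta d\varepsilon^{-3\delta}$.

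Replacing $\delta$ by $\delta/3$ completes both parts. ∎

## 4 Optimality of the Approximation Rate

The lower bound does not use the structure of DNNs. It applies to the following larger class.

**Definition 4.1.** A *method with $n$ measurements* is a map $\xi\mapsto F(m_1,\dots,m_n)$ on $\Xi$, where $F:\mathbb R^n\to\mathbb R$ is arbitrary and

$$m_j=\int_{[0,T]}g_j(t,\xi(t))\,\mu_j(dt).$$

Here $\mu_j$ is a finite Borel measure, and $g_j$ is a real Borel function for which the integral converges absolutely for all $\xi\in\Xi$. The pair $(g_j,\mu_j)$ may depend in any way on $(m_1,\dots,m_{j-1})\in\mathbb R^{j-1}$. The measurements are called *linear* if every $g_j(t,\cdot)$ is affine.

In this section $y\in\mathcal Y$ is fixed. Constants may depend on it, and we omit it from the notation.

### 4.1 The second variation of the price

Fix $\nu_1<\nu_2<\nu_3$ in $[\underline\nu,\overline\nu]$. Let $\triangle\subset\mathcal C_0$ be the non-degenerate triangle with vertices $(\sqrt{\nu_l},\nu_l)$, and let $c_*$ be its barycentre. For Borel $f:[0,T]\to[-1,1]$ and $\tau=(\tau_1,\tau_2)$, put

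$$\Psi_f(\tau)=U(c_*+f\tau).$$

Choose $r_0>0$ so small that, whenever $|\tau_1|,|\tau_2|<r_0$, the point $c_*+\tau$ lies in $\mathcal O$ for complex $\tau$ and in $\triangle$ for real $\tau$. Then $\Psi_f$ is holomorphic on this bidisc.

Let $\mathcal Q(f)=\partial_{\tau_1}\partial_{\tau_2}\Psi_f(0)$ if $\rho\ne0$, and $\mathcal Q(f)=\partial^2_{\tau_2}\Psi_f(0)$ if $\rho=0$. Two applications of Lemma 2.2(iii) give $\mathcal Q(f)=\iint f(s)f(t)Q(s,t)\,ds\,dt$. If $\rho\ne0$, the kernel is

$$Q=k(t-s)A+A',\qquad A=\rho\,\mathcal I\big[z\,\mathbb E[Z\sigma_s\sigma_t^2]\big],\qquad A'=\tfrac\rho2\,\mathcal I\big[z\,\mathbb E[Z\sigma_s\Gamma_s\sigma_t^2]\big].$$

If $\rho=0$, it is

$$Q=e^{4\langle k_s,k_t\rangle}A,\qquad A=\tfrac14\,\mathcal I\big[(z^2-z)\,\mathbb E[Z\mathcal W(2k_s+2k_t)]\big].$$

Here $Z$ belongs to the constant profile $c_*$. The functions $A$ and $A'$ are real and bounded, and $A$ is continuous.

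**Lemma 4.1.** For fixed $x$ and $\theta$, we have $A(T,T)\ne0$ for all but countably many strikes $K$.

*Proof.* Let $\ell=\log(K/x)$. By Fourier inversion, the finite measure $\mathbb E[\sigma_T^j\mathbf 1_{\{L\in\cdot\}}]$ has the smooth density

$$p_j(\ell)=\frac1{2\pi i}\int_{\Re z=1/2}e^{-z\ell}\,\mathbb E[Z\sigma_T^j]\,dz.$$

Hence $A(T,T)$ is a non-zero multiple of $p_3'(\ell)$ if $\rho\ne0$, and of $p_4''(\ell)+p_4'(\ell)$ if $\rho=0$.

The function $\mathbb E[Z\sigma_T^j]$ is holomorphic and rapidly decreasing on $\mathcal D$. For $\pm\ell>0$ we can therefore move the contour to $z=\frac12\pm\frac{\delta_0}2|u|+iu$. The new integral is holomorphic in $\ell$ on the sector $|\Im\ell|<\pm\frac{\delta_0}2\Re\ell$. Thus $p_j$ is real analytic on each open half-line. It vanishes identically on neither, because $L$ is conditionally a non-degenerate Gaussian.

It remains to exclude that the relevant expression vanishes on a whole half-line. If $p_3'=0$ there, then $p_3$ is a non-zero constant there, which contradicts integrability. If $\rho=0$ and $p_4''+p_4'=0$ there, then $p_4$ is a non-trivial combination of $1$ and $e^{-\ell}$. This contradicts $\int(1+e^\ell)p_4\,d\ell=2\mathbb E[\sigma_T^4]<\infty$, which holds because $\mathbb E[e^L|\mathcal F_T]=1$ when $\rho=0$. ∎

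We now perturb the profile by short, widely spaced bumps. The spacing makes their interactions small compared with their individual effects.

**Lemma 4.2.** Suppose $A(T,T)\ne0$. There are $\mathfrak c>0$ and $N_0$ with the following property. For each $N\ge N_0$ there are Borel functions $\psi_1,\dots,\psi_N$ with disjoint supports and $|\psi_i|\le1$ such that

$$\sup_{\tau\in(-r_0,r_0)^2}|\Psi_f(\tau)-\Psi_f(0)|\ge\mathfrak cN^{-\lambda},\qquad|\mathcal Q(f)|\ge\mathfrak cN^{-\lambda}$$

whenever $f=\sum f_i\psi_i$ with $f_i\in[-1,1]$ and $\sum f_i^2\ge N/2$.

*Proof.* We treat $A(T,T)>0$; in the other case, change the sign of $Q$. Choose $t_*\in[T/2,T)$ such that $A(t,t)\ge A(T,T)/2$ on $[t_*,T]$. The function $\psi(v)=(6v^2-6v+1)\mathbf 1_{[0,1]}(v)$ is bounded by $1$ and orthogonal to affine functions. For a spacing factor $\Lambda\ge4$, set

$$h=\frac{T-t_*}{\Lambda N},\qquad s_i=t_*+(i-1)\Lambda h,\qquad I_i=[s_i,s_i+h],\qquad\psi_i=\psi\Big(\frac{\cdot-s_i}h\Big).$$

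Let $Q_{ij}=\iint\psi_i(s)\psi_j(t)Q(s,t)\,ds\,dt$. We claim that for small $h$, and with $\Delta=|s_i-s_j|$ for $i\ne j$,

$$Q_{ii}\ge\mathfrak c_1h^{1+\lambda},\qquad|Q_{ij}|\le Ch^{1+\lambda}\big((h/\Delta)^{2-\gamma}+h\Delta^{2\gamma-2}\big),\tag{4.1}$$

where $\mathfrak c_1>0$ and $C$ do not depend on $\Lambda$ or $N$.

*Step One: (4.1) for $\rho\ne0$.* Since $A$ is uniformly continuous and $A'$ is bounded, scaling gives, uniformly in $i$,

$$Q_{ii}=h^{1+\gamma}\Big(\tfrac12A(s_i,s_i)\iint\psi(v)\psi(v')\,k(|v-v'|)\,dv\,dv'+o(1)\Big).$$

The double integral is positive, because the Riesz kernel $|v|^{\gamma-1}$ has a positive Fourier transform.

Now let $i\ne j$ and $s\in I_i$. By (2.3) and (2.4), both $F=Z\sigma_s$ and $F=Z\sigma_s\Gamma_s$ satisfy $\|D_rF\|_{3/2}\lesssim|r-s|^{\gamma-1}$. So Lemma 2.2(i) gives

$$\operatorname{osc}_{I_j}A(s,\cdot)+\operatorname{osc}_{I_j}A'(s,\cdot)\le C\sup_{t,t'\in I_j}\int_0^T|r-s|^{\gamma-1}|k_t(r)-k_{t'}(r)|\,dr\le Ch^\gamma\Delta^{\gamma-1}.$$

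For the last inequality, use (2.3) on $\{|r-s|\ge\Delta/2\}$. On the complement, $r$ has distance at least $\Delta/4$ from $I_j$, so $|k_t(r)-k_{t'}(r)|\le Ch\Delta^{\gamma-2}$. That part is at most $Ch\Delta^{2\gamma-2}\le Ch^\gamma\Delta^{\gamma-1}$.

On $I_j$, the factor $k(\cdot-s)$ is at most $C\Delta^{\gamma-1}$ and has oscillation at most $Ch\Delta^{\gamma-2}$. Hence

$$\operatorname{osc}_{I_j}Q(s,\cdot)\le C\big(h\Delta^{\gamma-2}+h^\gamma\Delta^{2\gamma-2}\big).$$

Since $\int\psi_j=0$, the number $|Q_{ij}|$ is at most $h^2$ times this bound. This is (4.1).

*Step Two: (4.1) for $\rho=0$.* By scaling,

$$\int_{\mathbb R}(k(t-r)-k(s-r))^2dr=\kappa_0|t-s|^{2H}$$

with $\kappa_0>0$. The part of this integral over $r<0$ is smooth on $[T/2,T]^2$. On that square we can therefore write

$$Q(s,t)=e^{-2\kappa_0|t-s|^{2H}}\tilde A(s,t),$$

where $\tilde A$ is $A$ times a smooth positive function. Lemma 2.3 with $\varphi=2k_s$, together with (2.5), gives

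$$\operatorname{osc}_{I_j}\tilde A(s,\cdot)\le Ch^\gamma,\qquad\operatorname{dev}_{I_j}\tilde A(s,\cdot)\le Ch^{2\gamma}.$$

On the diagonal, split $Q=\tilde A+(e^{-2\kappa_0|t-s|^{2H}}-1)\tilde A$. The first term contributes $O(h^{2+2\gamma})$, so

$$Q_{ii}=h^{1+2\gamma}\Big(-2\kappa_0\tilde A(s_i,s_i)\iint\psi(v)\psi(v')|v-v'|^{2H}dv\,dv'+o(1)\Big).$$

The double integral is negative. Indeed, it equals $-2\operatorname{Var}\int\psi(v)B^H_v\,dv$ for a fractional Brownian motion $B^H$.

For $i\ne j$ and $s\in I_i$, the first two $t$-derivatives of $e^{-2\kappa_0|t-s|^{2H}}$ on $I_j$ are $O(\Delta^{2\gamma-2})$ and $O(\Delta^{2\gamma-3})$. By (2.5),

$$|Q_{ij}|\le h^2\sup_{s\in I_i}\operatorname{dev}_{I_j}Q(s,\cdot)\le Ch^2\big(h^{2\gamma}+h^2\Delta^{2\gamma-3}+h^{1+\gamma}\Delta^{2\gamma-2}\big).$$

This implies (4.1), because $3-2\gamma\ge2-\gamma$ and $h\le\Delta\le T$.

*Step Three: conclusion.* We have $\Delta=|i-j|\Lambda h$, $2-\gamma>1$ and $2\gamma-2>-1$. Summing (4.1) therefore gives

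$$\sum_{j\ne i}|Q_{ij}|\le Ch^{1+\lambda}\big(\Lambda^{\gamma-2}+\Lambda^{-1}(\Lambda hN)^{2\gamma-1}\big)\le Ch^{1+\lambda}/\Lambda.$$

So $\mathcal Q(f)\ge Nh^{1+\lambda}(\mathfrak c_1/2-C/\Lambda)$. Fixing $\Lambda$ large proves the bound on $\mathcal Q(f)$.

Next apply Proposition 2.1(ii) or (iii) to a partition of mesh at most $h$ that has the $I_i$ among its cells. It shows that the functions $N^\lambda(\Psi_f-\Psi_f(0))$ are uniformly bounded on the complex bidisc. Suppose that a sequence of them tended to zero uniformly on the real square. By Montel's theorem and the identity theorem, a subsequence would tend to zero locally uniformly on the bidisc. Its second derivatives at $0$ would then tend to zero, contradicting the bound on $\mathcal Q(f)$. ∎

### 4.2 Lower bound for the pricing function

We use the following form of Lyapunov's convexity theorem, due to Dvoretzky, Wald and Wolfowitz [10]. Let $v_1,\dots,v_p$ be Lebesgue integrable on an interval, and let $w_1,w_2,w_3\ge0$ be Borel functions with sum $1$. Then the interval has a Borel partition $E_1,E_2,E_3$ with $\int_{E_l}v_j\,dt=\int w_lv_j\,dt$ for all $j$ and $l$.

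**Theorem 4.1.** Suppose Assumption 2.1 holds.

(i) Fix $x$ and $\theta$. Let $e_n$ be the infimum of $\sup_{\xi\in\Xi}|U(\xi,y)-F(m_1,\dots,m_n)|$ over all methods with $n$ measurements. For all but countably many admissible strikes, there are $\mathfrak c,C>0$ such that

$$\mathfrak c\,n^{-\lambda(\theta)}\le e_n\le C\,n^{-\lambda(\theta)}\qquad\text{for all }n\ge1.$$

(ii) For the same strikes, if $\rho\ne0$, every method with linear measurements has worst-case error at least a positive constant that does not depend on $n$.

(iii) For every $\delta>0$ and all small $\varepsilon$, the least size of an operator (1.1) with uniform error $\varepsilon$ on $\Xi\times\mathcal Y$ satisfies

$$\mathfrak c\,\varepsilon^{-\mathfrak q}\le\mathfrak S(\varepsilon)\le C_\delta\,\varepsilon^{-\mathfrak q-\delta}.$$

*Proof.* (i) The upper bound is Corollary 2.1. For the lower bound, take a strike with $A(T,T)\ne0$, as in Lemma 4.1, and a method with worst-case error $e$.

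We first extend measurements to profiles with values in $\triangle$. Let $w_1,w_2,w_3$ be the barycentric coordinates on $\triangle$. For a pair $(g,\mu)$ with Lebesgue decomposition $\mu=\mu'dt+\mu^s$, put

$$\bar m(c)=\sum_{l=1}^3\int_0^Tw_l(c(t))\,g(t,\nu_l)\,\mu'(t)\,dt+\int g(t,\nu_1)\,\mu^s(dt).$$

This is affine in $c$. Run the method, answering its $j$-th request $(g_j,\mu_j)$ by $m_j=\bar m_j(c_*)$. We claim that for every profile $c$ with values in $\triangle$,

$$\bar m_j(c)=m_j\ \text{ for all }j\quad\Longrightarrow\quad|U(c)-F(m_1,\dots,m_n)|\le e.\tag{4.2}$$

To see this, divide $[0,T]$ into $M$ equal cells. On each cell apply the theorem of [10] to the weights $w_l(c(\cdot))$, the function $1$ and all functions $g_j(\cdot,\nu_l)\mu_j'$. Let $\xi=\nu_l$ on the resulting sets $E_l$. Then change $\xi$ to $\nu_1$ on a Lebesgue null Borel set that carries all $\mu_j^s$.

By induction on $j$, the method applied to $\xi$ makes the same requests and receives the answers $m_j$. Moreover, $(\sqrt\xi,\xi)$ and $c$ have the same integral on every cell. Proposition 2.1(ii) gives

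$$|U(c)-F(m_1,\dots,m_n)|\le e+CM^{-\gamma},$$

and (4.2) follows as $M\to\infty$.

Now take $N=4n+N_0$ and $f=\sum f_i\psi_i$ as in Lemma 4.2. Requiring $\bar m_j(c_*+f\tau)=m_j$ for all $j$ and $\tau$ imposes $2n$ homogeneous linear equations on $(f_i)$. The solutions in $[-1,1]^N$ form a non-empty polytope. At a vertex, at least $N-2n\ge N/2$ coordinates equal $\pm1$. For this $f$, (4.2) and Lemma 4.2 give

$$2e\ge\sup_{\tau\in(-r_0,r_0)^2}|\Psi_f(\tau)-\Psi_f(0)|\ge\mathfrak c\,(4n+N_0)^{-\lambda}.$$

(ii) Fix one $f$ with $\mathcal Q(f)\ne0$. Then $\Psi_f(\tau_1,\tau_2)\ne\Psi_f(0,\tau_2)$ for some real $\tau$. The two corresponding profiles have the same component $b$. For linear measurements, $\bar m(c)$ depends only on $b$. Repeat the proof of (4.2) with one of these profiles in place of $c_*$. This gives $2e\ge|\Psi_f(\tau_1,\tau_2)-\Psi_f(0,\tau_2)|$.

(iii) The upper bound is Theorem 3.1(i). For the lower bound, choose $y\in\mathcal Y$ with $\lambda(\theta)=1/\mathfrak q$ and a strike as in (i). The decoder depends on at most $\operatorname{size}(\Phi^{\rm dec})$ of its inputs. So $\mathcal N(\cdot,y)$ is a method with at most $\operatorname{size}(\mathcal N)$ measurements, and (i) applies. ∎

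**Remark 4.1.** Additional non-local layers do not improve the rate. Consider a Fourier or low-rank neural operator as in [14, (1.2)]. Once the coefficients computed in earlier layers are known, each hidden function has the form $t\mapsto g(t,\xi(t))$. Every new coefficient is therefore a measurement in the sense of Definition 4.1, and so is a point value or an integral of the output. For any activation function, the product of the numbers of layers, channels and modes must thus be at least $\mathfrak c\,\varepsilon^{-\mathfrak q}$.

**Remark 4.2.** Both $U$ and the operators (1.1) are continuous in $\xi\in L^1$. So Theorem 4.1(iii) is unchanged if $\Xi$ is replaced by the set of all step curves in the band.

**Remark 4.3.** The factor $d$ in Theorem 3.1(ii) is necessary for $d$ equal cells. By Theorem 4.1 and density, there are $y$ and $\kappa_1>0$ such that, for all large $d$, two step curves have prices that differ by at least $\kappa_1$. A DNN of size $s$ reads at most $s$ levels. Making the curves agree on these levels changes a price by at most $Cs/d$, by Proposition 2.1(i). Hence $2\varepsilon\ge\kappa_1-Cs/d$, so $s\ge\mathfrak c\,d$ whenever $\varepsilon\le\kappa_1/4$.

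## A Appendix: Deep Neural Networks

A DNN is a composition of affine maps, with the componentwise map $v\mapsto v^+$ between consecutive ones. As in [9], its size is the number of non-zero weights and biases. We use three standard facts.

**(A1)** The identity $v=v^+-(-v)^+$ shows that a composition of any number of DNNs is a DNN of size at most four times the sum of their sizes. It also shows that carrying one number through one layer costs $O(1)$ weights. DNNs of equal depth can be run in parallel, and their sizes add.

**(A2)** Let $F$ have $C^m$-norm at most $S$ on a fixed box in $\mathbb R^p$, and let $0<\varepsilon<S$. Then some DNN approximates $F$ uniformly within $\varepsilon$ and has size at most $C_{m,p}(S/\varepsilon)^{p/m}\log^2(2S/\varepsilon)$; see [22, Theorem 1].

**(A3)** For $\varepsilon\in(0,1)$, multiplication on a fixed bounded square is approximated uniformly within $\varepsilon$ by a DNN of size at most $C\log^2(2/\varepsilon)$; see [22, Proposition 3].

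The networks in [22] may connect non-adjacent layers. Removing such connections by (A1) multiplies the size by at most a constant times the depth, which accounts for the second logarithm in (A2) and (A3).
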